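\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Pc}{P_{cor}}

\begin{document}

\title{Support hints for partial $\ell_1$ optimization -- an exact time--measurement tradeoff for column searches}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the recovery of a $k$-sparse vector in $\R^n$ from $m$ noiseless Gaussian equations when $k\to\infty$, $n/k\to\infty$ and $m\sim 2uk\log(n/k)$ with $0<u<1$. This is below the $\ell_1$ phase transition, and $\ell_1$ succeeds with probability $\exp(-(h(u)+o(1))k\log(n/k))$, where $h(u)=1-u+u\log u$. We show that the same exponent is a running time. A deterministic search with polynomial memory recovers, with high probability, all vectors on a fixed support in $\exp((h(u)+\epsilon)k\log(n/k))\,\mathrm{poly}(n)$ arithmetic operations. We prove a matching unconditional lower bound for \emph{column searches}. These are branching algorithms with unlimited computation in which each branch reads at most $k(n/k)^\rho$ columns and is charged at most $\rho m$ nats for its questions about any other column, with $\rho$ small. In this model, finding a fraction $\eta$ of the support of a nearly flat signal costs, to exponential order, exactly the factor by which a hint of that size raises the success probability of partial $\ell_1$. For $k=n^{o(1)}$ the lower bound also covers restarts of exactly solved reweighted $\ell_1$ schemes with up to $m/\log^2m$ rounds.
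\end{abstract}

\noindent{\bf Index Terms: linear systems of equations; partial $\ell_1$; large deviations; time--measurement tradeoffs.}

\section{Introduction}

The performance of $\ell_1$ minimization on random linear systems is understood in great detail. We know where its phase transition lies, and how quickly its success probability decays once there are too few equations. Much less is known about what should be done on the wrong side of the transition, where the sparse solution is still unique. This paper asks how much computation the missing equations cost.

Let $A\in\R^{m\times n}$ have independent standard normal entries and columns $a_1,\dots,a_n$. Let $x$ be supported on a set $S$ of size $k$, and suppose that we are given $A$ and
\begin{equation}
y=Ax.
\end{equation}
For $m\ge 2k$, almost surely any $2k$ columns are linearly independent. Then $x$ is the only $k$-sparse solution, and a candidate is easy to check. If a subset $\Pi$ of the support is known, one can solve the \emph{partial} $\ell_1$ problem of \cite{VL,Spart},
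\begin{equation}\label{eq:partial}
\min\ \sum_{j\notin\Pi}|z_j|\qquad\mbox{subject to}\qquad Az=y.
\end{equation}
We call $\Pi$ a \emph{hint}. The empty hint gives the standard $\ell_1$ problem, whose weak threshold is $m\sim2k\log(n/k)$ when $k/n$ is small \cite{DT}.

Stojnic \cite{Spart} determined the large deviation rate function of (\ref{eq:partial}) in the linear regime, on both sides of its transition. Behind that work is a program, described in \cite{Sred,Stow}, of passing the $\ell_1$ threshold by feeding support estimates back into (\ref{eq:partial}). The introduction of \cite{Spart} leaves open whether a useful hint is easier to find than $x$ itself. The rate function does not seem to bear on this question. It describes the chance of drawing a favorable matrix, and a decoder cannot redraw its matrix. We show that in the sparse limit, and for a broad class of algorithms, it nevertheless gives the answer.

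Throughout, logarithms are natural, $L=\log(n/k)$, and
\begin{equation}\label{eq:regime}
k\to\infty,\qquad n/k\to\infty,\qquad \frac{m}{2kL}\to u\in(0,1).
\end{equation}
All limits are taken along an arbitrary such sequence, and inequalities are asserted for all its sufficiently late terms. The results therefore also hold, up to any prescribed error in the exponent, for $k=\beta n$ with $\beta$ small enough. For $0\le\eta\le1$ define
\begin{equation}
h(u)=1-u+u\log u,\qquad
\Gamma(u,\eta)=\int_{1-\eta}^1\Big(1-\frac us\Big)_+ds=
\begin{cases}\eta+u\log(1-\eta),&\eta\le1-u,\\ h(u),&\eta\ge1-u.\end{cases}
\end{equation}
The function $\Gamma$ appears in three ways.
\begin{enumerate}
\item A hint of size $\eta k$, chosen independently of $A$, with $\eta<1-u$, multiplies the success probability of $\ell_1$ by $e^{(\Gamma(u,\eta)+o(1))kL}$ (Theorem \ref{thm:ldp}).
\item An explicit search lists $e^{(\Gamma(u,\eta)+\epsilon)kL}$ candidates, one of which is, with high probability, a correct hint of size at least $\eta k$. It works for all signals on a fixed support at once, and recovers $x$ in $e^{(h(u)+\epsilon)kL}\mathrm{poly}(n)$ operations (Theorem \ref{thm:alg}).
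\item For nearly flat signals on a random support, every column search that finds $\eta k$ support locations with constant probability needs $e^{(\Gamma(u,\eta)-\epsilon)kL}$ branches, provided its access parameter $\rho$ is small enough (Theorem \ref{thm:lower}).
\end{enumerate}
Thus, for column searches, a hint that brings partial $\ell_1$ to its threshold costs as much, to exponential order, as the whole solution. When $k=n^{o(1)}$, the lower bound also applies to restarts of exact weighted $\ell_1$ programs with feedback (Theorem \ref{thm:lp}).

The lower bound uses no complexity assumption, but it is a bound in a model. The model does not include products of $A$ with dense vectors, lattice reduction \cite{GZlll}, or methods that combine information from different branches, such as meet-in-the-middle. We claim nothing about these.

Several lines of earlier work are close. Guessing coordinates goes back to information set decoding \cite{Prange}, and guessing them in order of reliability to \cite{FL}. Tree versions of matching pursuit were introduced in \cite{KE,KWS}. Our search belongs to this family, but we know of no earlier sharp exponent for it. Reweighting raises the $\ell_1$ threshold for certain amplitude distributions \cite{KXAH}, and minimax message passing improves the curve while keeping its leading term $2kL$ \cite{DJM}.

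On the hardness side, the balance between $\eta$ and $u\log(1-\eta)$ already appears in the overlap gap analysis of Gamarnik and Zadik \cite{GZ}. The idea that a free energy barrier governs running time is central to \cite{FP}, which also proves low-degree lower bounds for detection in sparse regression; see also \cite{TWZ}. Low-degree methods predict the logarithm of the running time only up to logarithmic factors, as in the tradeoff for sparse PCA \cite{DKWB}. Lower bounds for first-order methods \cite{CMW} concern a single run. Our converse identifies the constant in the exponent of the number of runs. It uses a truncated change of measure, as in the query lower bounds of \cite{SER}, and the rectangle structure familiar from communication complexity. The lack of noise is handled by the sharp Young inequality, which was used in \cite{BC} to bound densities of sums.

Section \ref{sec:ldp} computes the lower tail of partial $\ell_1$. Section \ref{sec:alg} gives the search, and Section \ref{sec:lower} the lower bound. Section \ref{sec:sum} puts them together.

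\section{Partial $\ell_1$ -- lower tail}\label{sec:ldp}

The calculation in this section is the sparse-limit counterpart of the lower tail in \cite{Spart}. We give a direct proof that covers all of (\ref{eq:regime}).

Fix $0\le\eta<1-u$, a vector $x$ with support $S$, and a set $\Pi\subset S$ of size $\lfloor\eta k\rfloor$. Let $\Pc(\eta)$ be the probability that $x$ is the unique solution of (\ref{eq:partial}). Put $s_j=\mathrm{sign}(x_j)$ on $S\setminus\Pi$ and $s_j=0$ elsewhere. Recovery occurs exactly when $\ker A$ meets the cone
\begin{equation}\label{eq:cone}
\mathcal D=\Big\{w:\ \ip sw+\sum_{j\notin S}|w_j|\le0\Big\}
\end{equation}
only at zero. The squared distance from a standard normal $g\in\R^n$ to the polar of $\mathcal D$ is
\begin{equation}\label{eq:delta}
\Delta=\min_{\tau\ge0}\Big(\|g_S-\tau s_S\|^2+\sum_{j\notin S}(|g_j|-\tau)_+^2\Big).
\end{equation}
Let $V$ be the integer random variable whose law is given by the intrinsic volumes of $\mathcal D$. We recall two facts. The conic Crofton formula and the interlacing inequalities \cite{ALMT} give
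\begin{equation}\label{eq:crofton}
P(V\le m-1)\le\Pc(\eta)\le P(V\le m).
\end{equation}
The master Steiner formula \cite{MT} says that $\Delta$ has the law of a chi-square variable with $V$ degrees of freedom. Hence $\E e^{-\theta\Delta/2}=\E(1+\theta)^{-V/2}$ for $\theta>0$.

We estimate this transform for fixed $\theta$. First take $\tau=\sqrt{2L}$ in (\ref{eq:delta}). Since $\E(|g_j|-\tau)_+^2\le e^{-\tau^2/2}=k/n$, a Gaussian integral on $S$ and Jensen's inequality off $S$ give
\[
\E e^{-\theta\Delta/2}\ge(1+\theta)^{-k/2}\exp\Big(-\frac{\theta L\|s\|^2}{1+\theta}-\frac{\theta k}2\Big).
\]
For the other direction fix $0<\epsilon<1$ and put $\tau_0=\sqrt{2(1-\epsilon)L}$. The number of $j\notin S$ with $|g_j|\ge\tau_0+1$ is binomial with mean $ke^{(\epsilon-o(1))L}$. It therefore exceeds $kL^2$ except with probability $e^{-kL^2}$. When it does, every $\tau\le\tau_0$ gives a value of at least $kL^2$ in (\ref{eq:delta}). Every $\tau\ge\tau_0$ gives at least $(\tau_0\|s\|-\xi)_+^2$, where $\xi=\ip gs/\|s\|$ is standard normal. Consequently
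\[
\E e^{-\theta\Delta/2}\le e^{-kL^2}+e^{-\theta kL^2/2}+2\exp\Big(-\frac{\theta(1-\epsilon)L\|s\|^2}{1+\theta}\Big).
\]
Let $\epsilon\downarrow0$ and write $\zeta=1/(1+\theta)$. We obtain
\begin{equation}\label{eq:mgf}
\frac1{kL}\log\E\zeta^{V/2}\to-(1-\eta)(1-\zeta),\qquad 0<\zeta<1.
\end{equation}

Markov's inequality at $\zeta_*=u/(1-\eta)$ gives $P(V\le m)\le\exp(-((1-\eta)h(\zeta_*)-o(1))kL)$. Next tilt the law of $V$ by $\zeta^{V/2}$, where $\zeta<\zeta_*$. Applying (\ref{eq:mgf}) on both sides of $\zeta$ shows that under the tilted law $V/(2kL)$ tends in probability to $(1-\eta)\zeta<u$. Undoing the tilt gives $P(V\le m-1)\ge\exp(-((1-\eta)h(\zeta)+o(1))kL)$. Finally let $\zeta\uparrow\zeta_*$.

\begin{theorem}[Lower tail]\label{thm:ldp}
Assume (\ref{eq:regime}) and $0\le\eta<1-u$. Then
\[
-\frac{\log\Pc(\eta)}{kL}\ \to\ (1-\eta)\,h\Big(\frac u{1-\eta}\Big)=h(u)-\Gamma(u,\eta).
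\]
\end{theorem}
\begin{proof}
Combine the last two bounds with (\ref{eq:crofton}). The equality follows by expanding $h$.
\end{proof}

\section{Partial $\ell_1$ -- searching for the hint}\label{sec:alg}

Suppose that $\ell$ support locations remain unknown. The largest correlations of their columns with the normalized residual are then about $\sqrt{m/\ell}$ or more. Roughly $ne^{-m/(2\ell)}$ false columns correlate as strongly. Picking a true column among these costs about $L(1-uk/\ell)_+$ nats, and the sum of these costs is $\Gamma kL$. To make this work for arbitrary amplitudes, we use two kinds of moves.

\subsection{The search}

Fix $\eta\in(0,1]$ and $0<\delta<u/3$, and put $u'=u-2\delta$ and $b_0=\lceil\delta k\rceil$. A node of the search is a set $\Pi$, and the root is $\emptyset$. If $|\Pi|\ge\eta k$, or if $y$ lies in the span of the columns in $\Pi$, the node is output and has no children.

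Otherwise let $\ell=k-|\Pi|$. Let $r$ be the component of $y$ orthogonal to that span, normalized to unit length. For $j\notin\Pi$ define the score $z_j=\min(\lfloor|\ip{a_j}r|\rfloor,m)$. Set
\[
\theta_\ell=\sqrt{2L\min(1,u'k/\ell)},\qquad M_\ell=2k\exp\big(L-\theta_\ell^2/2+9\sqrt L\big).
\]
The children of $\Pi$ are obtained by all moves of the following two kinds.
\begin{itemize}
\item \emph{Short move.} For some $1\le b\le\min(b_0,\ell)$, add $b$ of the $2b$ indices with the highest scores. Ties are broken by index.
\item \emph{Long move.} If $\ell\ge b_0$, add $b_0$ of the first $\lfloor M_\ell\rfloor$ indices with $z_j\ge\theta_\ell$. If fewer indices pass this test, choose among all that do.
\end{itemize}
A depth-first traversal uses polynomial memory and $\mathrm{poly}(n)$ arithmetic operations per node.

\subsection{A branch that stays inside the support}

We recall from \cite{DS} two bounds for a $p\times q$ standard normal matrix. Its largest singular value exceeds $\sqrt p+\sqrt q+t$ with probability at most $e^{-t^2/2}$. If $p\ge q$, its smallest singular value is below $\sqrt p-\sqrt q-t$ with probability at most $e^{-t^2/2}$. Thus, except with probability $2e^{-2k}$,
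\begin{equation}\label{eq:sv}
\mbox{all singular values of $A_S$ lie in }[\sqrt m-3\sqrt k,\ \sqrt m+3\sqrt k].
\end{equation}
Now condition on $A_S$, and let $O$ be a matrix whose columns are an orthonormal basis of its range. For a set $F\subset S^c$ of size $f$, the matrix $A_F^TO$ is an $f\times k$ standard normal matrix. Take $t^2=2f\log(en/f)+2f+2k$ and a union bound over $F$. Except with probability $\sum_{f\ge1}e^{-f-k}$, every such $F$ and every unit vector $r$ in the range of $A_S$ satisfy
\begin{equation}\label{eq:false}
\Big(\sum_{j\in F}\ip{a_j}r^2\Big)^{1/2}\le\sqrt{2f\log(n/f)}+3\sqrt f+3\sqrt k.
\end{equation}
Together, (\ref{eq:sv}) and (\ref{eq:false}) fail with probability at most $e^{-k}$. Neither involves $x$.

Assume both, and let $x$ be any vector supported on $S$. We claim that every node $\Pi\subset S$ that is not output has a child contained in $S$. Let $t_1\ge\dots\ge t_\ell$ be the scores in $S\setminus\Pi$, and let $f_1\ge f_2\ge\cdots$ be those outside $S$. The vector $r$ lies in the range of $A_S$ and is orthogonal to the columns in $\Pi$. By (\ref{eq:sv}), the cap $m$ does not affect the $t_i$, and
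\begin{equation}\label{eq:energy}
\Big(\sum_{i}t_i^2\Big)^{1/2}\ge\|A_S^Tr\|-\sqrt k\ge\sqrt m-4\sqrt k.
\end{equation}

Suppose first that $t_b>f_b$ for some $b\le\min(b_0,\ell)$. Then at least $b$ true indices and at most $b-1$ false ones have score $t_b$ or more. The top $2b$ indices therefore contain $b$ true ones, and a short move stays in $S$.

Otherwise (\ref{eq:false}) gives
\[
\sum_{i\le\min(b_0,\ell)}t_i^2\le\sum_{i\le b_0}f_i^2\le(2\delta+o(1))kL.
\]
By (\ref{eq:energy}), $\sum_{i>b_0}t_i^2\ge2u'kL$. Hence $\ell>b_0$ and $t_{b_0}^2\ge2u'kL/\ell\ge\theta_\ell^2$, so at least $b_0$ true indices pass the test of the long move. Let $f$ be the number of false indices that pass it. If $f\ge k$, then (\ref{eq:false}) gives $\theta_\ell\le\sqrt{2\log(n/f)}+6$, and so
\[
f\le n\exp(-\theta_\ell^2/2+6\theta_\ell)\le M_\ell/2.
\]
Since also $k\le M_\ell/2$, at most $M_\ell$ indices pass in either case. None is discarded, and a long move stays in $S$. This proves the claim.

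It follows that some output node $\Pi\subset S$ either has $|\Pi|\ge\eta k$ or spans $y$. In the second case it contains the support of $x$, because $A_S$ is injective.

\subsection{Size of the search}\label{sec:size}

The following count holds on every input. There are at most $3^k$ sequences of move types and sizes, since the sizes add up to at most $k$. Fix one. Its short moves offer at most $4^k$ choices in total. A long move made at level $\ell$ offers at most
\[
(eM_\ell/b_0)^{b_0}\le\big((2e/\delta)e^{9\sqrt L}\big)^{b_0}e^{b_0L\psi(\ell)}
\]
choices, where $\psi(\ell)=(1-u'k/\ell)_+$. The function $\psi$ is nondecreasing and at most one. The intervals $[\ell,\ell+b_0)$ belonging to the long moves are disjoint and lie in $[(1-\eta)k,k+b_0]$. Therefore
\[
\sum_{\rm long}b_0\psi(\ell)\le\int_{(1-\eta)k}^{k+b_0}\psi\le k\Gamma(u',\eta)+b_0.
\]
The number of nodes is thus at most $\exp((\Gamma(u',\eta)+\delta+o(1))kL)$.

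\subsection{Passing the hint to partial $\ell_1$}

Let $\eta>1-u$. Consider a set $\Pi\subset S$ with $|\Pi|\ge\eta k$, any signs on $S\setminus\Pi$, and the resulting cone (\ref{eq:cone}). Taking $\tau=\sqrt{2L}$ in (\ref{eq:delta}) gives $\E\Delta\le2(1-\eta)kL+2k$. By Gordon's escape theorem, in the form given in \cite{CRPW}, $\ker A$ meets this cone outside zero with probability at most
\[
\exp\big(-(\sqrt{m-1}-\sqrt{\E\Delta})^2/2\big)=e^{-\Omega(kL)}.
\]
There are at most $3^k$ choices of $\Pi$ and the signs. Except with probability $e^{-k}$, problem (\ref{eq:partial}) therefore recovers every $x$ supported on $S$ from every such $\Pi$. Where $x_j=0$ for some $j\in S\setminus\Pi$, either sign can be used.

\begin{theorem}[Search]\label{thm:alg}
Assume (\ref{eq:regime}). Fix $\eta\in(0,1]$ and $\epsilon>0$, and take $\delta$ small enough. On every input the search has at most $e^{(\Gamma(u,\eta)+\epsilon)kL}$ nodes. For each fixed $S$ of size $k$, with probability at least $1-2e^{-k}$, the following hold for all $x$ supported on $S$.
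\begin{enumerate}
\item Some output set $\Pi\subset S$ has at least $\eta k$ elements or contains the support of $x$.
\item If $\eta>1-u$, then partial $\ell_1$ with this hint returns $x$.
\item With $\eta=1$, the search recovers $x$ using $e^{(h(u)+\epsilon)kL}\mathrm{poly}(n)$ arithmetic operations and polynomial memory.
\end{enumerate}
\end{theorem}
\begin{proof}
The size bound follows from Section \ref{sec:size} and the continuity of $\Gamma$. Part 1 was shown above, as was part 2 for $|\Pi|\ge\eta k$. If $\Pi$ contains the support, then $x$ is the only feasible point of objective value zero. For part 3, solve the linear system on any output set that spans $y$. Such a set exists by part 1. The solution is $k$-sparse, so it equals $x$.
\end{proof}

\section{Column searches -- a matching lower bound}\label{sec:lower}

\subsection{The model}\label{sec:model}

Fix $0<\rho\le1/10$. A column search knows $y$ and has restricted access to $A$. It starts as a single branch. Each branch keeps a transcript, a set $J$ of columns that it has \emph{read}, and a \emph{charge} for every unread column. Initially $J$ is empty and the charges are zero. At each step the branch applies an arbitrary Borel rule to $y$ and its own transcript, and chooses one of three actions.
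\begin{itemize}
\item \emph{Ask.} Choose an unread column $j$, a Borel set $D\subset\R^m$ and a number $p\in[0,1)$, and learn whether $a_j\in D$. A yes adds $\log(1/p)$ to the charge of $j$, and a no adds $\log(1/(1-p))$. If the charge now exceeds $\rho m$, the column is read: $j$ joins $J$, and $a_j$ joins the transcript.
\item \emph{Split.} Turn into finitely many copies, each of which is told its number.
\item \emph{Stop.}
\end{itemize}
We call this a \emph{$\rho$-search} if its depth is bounded by some function of $n$ and if, on every input and every branch,
\begin{equation}\label{eq:budget}
|J|\le K:=k(n/k)^\rho,\qquad\mbox{the product of the split sizes is at most }e^{\rho mk}.
\end{equation}
The second condition is mild, since $\rho mk$ is much larger than $kL$.

Let $Q$ be the law under which $y\sim\mathcal N(0,kI_m)$ is independent of $A$. The \emph{size} $N$ of the search is its expected number of terminal branches under $Q$. The worst-case number of branches, and hence the worst-case running time, is at least $N$. We use the expectation so that a search gets credit for branches that it prunes.

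A question with $p=1/2$ costs one bit. A question with $p=0$ is free if the answer is no, and reads the column if the answer is yes. In particular, $D=\R^m$ and $p=0$ read a column outright. By lowering a threshold with such questions, a branch can find the columns most correlated with a known vector, to any prescribed finite precision, and pay only for the columns it selects. Matching pursuit and hard thresholding, with correlations rounded in this way, are therefore $\rho$-searches for any number of iterations during which at most $K$ distinct columns are selected. A first split into $N$ copies models $N$ restarts. It also models $\log N$ nats of advice from a helper who sees both $A$ and $x$.

The search of Section \ref{sec:alg} is a $\rho$-search for every fixed $\rho$. At each node it first splits over the type and size of the move. A short move finds and reads the top $2b$ columns by asking whether $z_j\ge\theta$, with $p=0$, for $\theta=m,m-1,\dots,0$. A long move asks each unread column one question with $p=1/2$. The search then splits over the possible subsets and reads the chosen one. A branch reads at most $2k$ columns and charges at most $(\log2)/\delta$ to any other. The product of its split sizes is at most $(k+1)^ke^{O(kL)}$. The number of terminal branches is at most $k+2$ times the number of nodes.

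For the lower bound, let $S$ be uniform among the sets of size $k$, independently of $A$. Let
\begin{equation}\label{eq:flat}
x_j=c_j1\{j\in S\},\qquad 1\le|c_j|\le1+\rho,
\end{equation}
where $c\in\R^n$ is fixed and may be known to the search. We bound the probability that some branch reads at least $\eta k$ columns of $S$. This covers any branch that outputs $x$ or a hint, since it can read the columns it outputs. False locations in the hint, as in the hidden partial $\ell_1$ of \cite{Spart}, are allowed within the budget $K$.

Because $\Gamma(u,\eta)$ is constant for $\eta\ge1-u$, we may assume $0<\eta\le1-u$. Put
\[
t=\lceil\eta k\rceil,\qquad\ell=k-t,\qquad\sigma=m/\ell,\qquad v_j=c_ja_j.
\]
Then $y=\sum_{j\in S}v_j$ and $(u-o(1))L\le\sigma/2\le(1+o(1))L$. We regard questions about $a_j$ as questions about $v_j$, whose density we denote by $\varphi_j$.

\subsection{Typical instances}

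For a set $T$ of size $t$, define
\[
\lambda=\frac1\ell\Big(y-\sum_{j\in T}v_j\Big),\qquad
g_\lambda(v)=\exp\big(-(\sigma-\ip\lambda v)_+\big)\in(0,1],\qquad
\mu=e^{-\sigma/2+4\rho\sigma}.
\]
The bounds on $\sigma$ give $n\mu\ge k$.

Let $W_S$ have columns $v_j$, $j\in S$. By (\ref{eq:sv}), except with probability $2e^{-2k}$ we have $\|W_S^TW_S/m-I\|\le3\rho$. Suppose this holds. Take $T\subset S$ and $U=S\setminus T$, so that $\lambda=W_U\mathbf 1/\ell$. Then
\begin{equation}\label{eq:norms}
\|y\|^2\le(1+3\rho)km,\qquad\|\lambda\|^2\le(1+3\rho)\sigma.
\end{equation}
Also $\|W_U^T\lambda-\sigma\mathbf 1\|\le3\rho\sigma\sqrt\ell$, and hence $\sum_{j\in U}|\ip\lambda{v_j}-\sigma|\le3\rho m$. It follows that
\begin{equation}\label{eq:insert}
1\le e^{3\rho m}\prod_{j\in U}\Big(g_\lambda(v_j)\,1\{\|v_j\|^2\ge(1-3\rho)m\}\Big).
\end{equation}
Given $S$ and $W_S$, the columns outside $S$ are independent, and each satisfies
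\[
\E g_\lambda(v_j)\le\exp(c_j^2\|\lambda\|^2/2-\sigma)\le\mu.
\]
Since $0\le g_\lambda\le1$, we have $\E e^{g_\lambda(v_j)}\le e^{(e-1)\mu}$. By Markov's inequality,
\begin{equation}\label{eq:offsum}
\sum_{j\notin T\cup U}g_\lambda(v_j)\le4n\mu
\end{equation}
fails with probability at most $e^{-2n\mu}\le e^{-2k}$.

Call the instance \emph{typical} if (\ref{eq:norms})--(\ref{eq:offsum}) hold for all $T\subset S$ of size $t$. There are at most $2^k$ such sets, so the instance is typical with probability at least $1-2e^{-k}$. Typicality does not depend on the search. The loss $2e^{-k}$ is therefore paid once, however many branches there are.

\subsection{Transcripts are boxes}

For the moment treat $A$ and $y$ as unrelated inputs. A \emph{$T$-node} is a point of the search tree at which the last column of $T$ has just been read. Let $Z_T$ be the number of $T$-nodes visited. A branch contains at most one $T$-node for each $T$, and it contains one only if $T\subset J$ when it stops. Thus
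\begin{equation}\label{eq:countT}
\E_Q\sum_{|T|=t}Z_T\le N(eK/t)^t.
\end{equation}
For a set $U$ of size $\ell$ disjoint from $T$, let $Z_{T,U}\le Z_T$ count the visited $T$-nodes at which no column of $U$ has been read. Columns are read one at a time. So if some branch reads $t$ columns of $S$, then $Z_{T,S\setminus T}\ge1$ for some $T\subset S$. The probability $P_*$ that this happens on a typical instance satisfies
\begin{equation}\label{eq:union}
P_*\le\binom nk^{-1}\sum_{T,U}p_{T,U},\qquad
p_{T,U}=\E\big[Z_{T,U}1\{\mbox{typical}\}\ \big|\ S=T\cup U\big].
\end{equation}

Fix $T$, $U$, $y$ and all $v_j$ with $j\notin U$. Let $\mathcal R$ be the family of $T$-nodes, with $U$ unread, that are visited for at least one value of $(v_j)_{j\in U}$. A node $\nu\in\mathcal R$ is visited exactly when each $v_j$, $j\in U$, agrees with the answers recorded about it. This event is a box $\prod_{j\in U}D_j^\nu$.

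To count the boxes, give the root weight one. At a question about a column in $U$, multiply the weight by $p$ for a yes and by $1-p$ for a no. At a split, divide it equally. Any other question has only one possible answer and leaves the weight unchanged. No node of $\mathcal R$ is an ancestor of another, so their weights add up to at most one. The columns in $U$ have charge at most $\rho m$ each, so by (\ref{eq:budget}) every such weight is at least $e^{-\rho m\ell-\rho mk}$. Hence
\begin{equation}\label{eq:kraft}
|\mathcal R|\le e^{2\rho mk}.
\end{equation}

\subsection{Removing the planted solution}

We use the sharp Young inequality \cite{Beck,BL}. For $\ell\ge2$, $q=\ell/(\ell-1)$ and functions on $\R^m$, it states that
\[
\|F_1*\dots*F_\ell\|_\infty\le(q^{\ell-1}/\ell)^{m/2}\prod_j\|F_j\|_q.
\]
Here $q^{\ell-1}\le e$ and $\|F\|_q\le\|F\|_1^{1-1/\ell}\|F\|_\infty^{1/\ell}$. For bounded integrable functions the convolution is continuous, so the bound holds at every point. We apply it to
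\[
F_j^\nu(v)=\varphi_j(v)\,g_\lambda(v)\,1\{v\in D_j^\nu,\ \|v\|^2\ge(1-3\rho)m\},\qquad j\in U.
\]
The restriction on the norm gives $\|F_j^\nu\|_\infty\le(2\pi e)^{-m/2}e^{3\rho m}$. Writing $\kappa_\nu=\prod_{j\in U}\|F_j^\nu\|_1$, we get
\begin{equation}\label{eq:young}
\big\|\mathop{*}_{j\in U}F_j^\nu\big\|_\infty\le(2\pi\ell)^{-m/2}e^{3\rho m}\kappa_\nu^{1-1/\ell}.
\end{equation}

Let $\mathcal E_{T,U}$ be the event that (\ref{eq:norms}) and (\ref{eq:offsum}) hold. It depends only on $y$ and the columns outside $U$. In the expectation defining $p_{T,U}$, insert (\ref{eq:insert}). Then replace one of the integration variables $v_j$, $j\in U$, by $y=\sum_{j\in T\cup U}v_j$. The Jacobian is one. For fixed $y$, the remaining integral over a box is a convolution evaluated at $\ell\lambda$. Hence
\[
p_{T,U}\le e^{3\rho m}\,\E\int1_{\mathcal E_{T,U}}\sum_{\nu\in\mathcal R}\big(\mathop{*}_{j\in U}F_j^\nu\big)(\ell\lambda)\,dy,
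\]
where the expectation is over the columns outside $U$. On $\mathcal E_{T,U}$, the density of $y$ under $Q$ is at least $(2\pi ek)^{-m/2}e^{-3\rho m/2}$. Together with (\ref{eq:young}) this yields
\begin{equation}\label{eq:null}
p_{T,U}\le e^{8\rho m}(ek/\ell)^{m/2}\,\E_Q\Big[1_{\mathcal E_{T,U}}\sum_{\nu\in\mathcal R}\kappa_\nu^{1-1/\ell}\Big].
\end{equation}

The exponent $1-1/\ell$ is what makes small boxes harmless. Comparing $\kappa_\nu$ with $e^{-8\rho mk}$ shows that
\[
\kappa_\nu^{1-1/\ell}\le e^{8\rho mk/\ell}\kappa_\nu+e^{-4\rho mk}.
\]
Under $Q$ the columns in $U$ are independent of each other and of everything we have fixed. So $\sum_\nu\kappa_\nu$ is at most the conditional expectation of $Z_{T,U}\prod_{j\in U}g_\lambda(v_j)$. By (\ref{eq:kraft}), the expectation in (\ref{eq:null}) is therefore at most
\begin{equation}\label{eq:linear}
e^{8\rho mk/\ell}\,\E_Q\Big[1_{\mathcal E_{T,U}}Z_T\prod_{j\in U}g_\lambda(v_j)\Big]+e^{-2\rho mk}.
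\end{equation}

\subsection{Summing over supports}

Fix $T$ and the input. If $\mathcal E_{T,U}$ holds for at least one $U$, then $\sum_{j\notin T}g_\lambda(v_j)\le4n\mu+\ell\le5n\mu$. Consequently
\[
\sum_U1_{\mathcal E_{T,U}}\prod_{j\in U}g_\lambda(v_j)\le\frac{(5n\mu)^\ell}{\ell!}\le(5en/\ell)^\ell e^{-m/2+4\rho m}.
\]
The factor $e^{-m/2}$ cancels the factor $e^{m/2}$ in (\ref{eq:null}). There are at most $2^k\binom nk$ pairs $(T,U)$, so the last term of (\ref{eq:linear}) contributes at most $e^{O(m)-2\rho mk}\le e^{-k}$ to (\ref{eq:union}). Using (\ref{eq:countT}) and $\binom nk\ge(n/k)^k$, we arrive at
\[
P_*\le N\,e^{12\rho m+8\rho mk/\ell}\Big(\frac k\ell\Big)^{m/2}\Big(\frac{5en}\ell\Big)^\ell\Big(\frac{eK}t\Big)^t\Big(\frac kn\Big)^k+e^{-k}.
\]
The logarithm of the factor multiplying $N$, divided by $kL$, tends to
\begin{equation}\label{eq:final}
-\eta-u\log(1-\eta)+\rho\Big(24u+\frac{16u}{1-\eta}+\eta\Big)\le-\Gamma(u,\eta)+41\rho.
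\end{equation}

\begin{theorem}[Lower bound]\label{thm:lower}
Assume (\ref{eq:regime}), and fix $\eta\in(0,1]$ and $\rho\in(0,1/10]$. Let $x$ be as in (\ref{eq:flat}), with $S$ uniform. Every $\rho$-search of size $N$ satisfies
\[
P(\mbox{some branch reads at least $\eta k$ columns of $S$})\le N\,e^{-(\Gamma(u,\eta)-42\rho)kL}+3e^{-k}.
\]
The same holds for randomized searches, with $N$ averaged over their coins.
\end{theorem}
\begin{proof}
Add the probability of an atypical instance to $P_*$ and use (\ref{eq:final}). The estimates are uniform over searches, and the bound is affine in $N$. It can therefore be averaged over the coins.
\end{proof}

\subsection{Exact weighted $\ell_1$ with feedback}

A linear program involves all of $A$, so it is not obvious that the model contains the feedback schemes that motivate partial $\ell_1$. We show that it does when $k=n^{o(1)}$. In this case $m=n^{o(1)}$ as well. Consider
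\begin{equation}\label{eq:weighted}
\min\ \sum_j\omega_j|z_j|\qquad\mbox{subject to}\qquad Az=y,
\end{equation}
where the weights $\omega_j\ge0$ are known to the branch. We use Clarkson's reweighting method \cite{Clark}, with a large multiplier as in \cite{AKZ}.

Put $R=n^{\rho/4}$, $d=\lceil8/\rho\rceil$ and $I=md$. Read the first $m$ columns, which almost surely form a basis. Give each column multiplicity one, and repeat the following round $I$ times.
\begin{enumerate}
\item Sample columns independently, in proportion to their multiplicities, and read them.
\item Solve (\ref{eq:weighted}) on the columns read so far. Let $\xi$ be an optimal dual vector, so that $|\ip{a_j}\xi|\le\omega_j$ on these columns.
\item Ask every unread column, with $p=1/I$, whether $|\ip{a_j}\xi|>\omega_j$. If so, call it a violator and multiply its multiplicity by $R$.
\end{enumerate}

The sets $\{(a,\omega):|\ip a\xi|>\omega\}$ have VC dimension $O(m)$. By the $\epsilon$-net theorem \cite{HW}, a sample of size $O(RI(m\log(RI)+m^2))$ meets every such set that carries more than a fraction $1/(RI)$ of the multiplicity, except with probability $e^{-m^2}$. Use samples of this size, and suppose that they all have this property. No sampled column is a violator, so the total multiplicity grows by a factor of at most $1+1/I$ per round. It stays below $en<R^d$. Each column is therefore a violator fewer than $d$ times.

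The full program has an optimal solution supported on at most $m$ columns. Since $I=md$, there is a round in which none of these columns is a violator. In that round weak duality shows that the restricted optimum $\ip y\xi$ is at most the full optimum. Later rounds only add columns, so the last restricted solution is optimal for (\ref{eq:weighted}). The procedure reads $n^{\rho/4+o(1)}$ columns, and charges each other column at most $d\log I+2=O(\log m)$.

Define a \emph{feedback scheme} to consist of $N$ restarts, each of which solves at most $m/\log^2m$ programs (\ref{eq:weighted}) in succession. The weights may be any Borel functions of $y$, the number of the restart, the earlier solutions in that restart, and the columns on which those solutions are supported. If a program has several optimal solutions, the procedure above selects one. Iterated partial, hidden partial and reweighted $\ell_1$ are examples.

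\begin{theorem}[Feedback schemes]\label{thm:lp}
Assume (\ref{eq:regime}) and $k=n^{o(1)}$, and fix $0<\epsilon<h(u)$. Let $x$ be as in (\ref{eq:flat}), with $\rho=\epsilon/50$ and $S$ uniform. If a feedback scheme has $N\le e^{(h(u)-\epsilon)kL}$ restarts, then the probability that any of its programs returns $x$ tends to zero.
\end{theorem}
\begin{proof}
Split into $N$ branches and solve the programs as above, stopping a branch that would read more than $K$ columns. This is a randomized $\rho$-search of size $N$. Except with probability $NmIe^{-m^2}=o(1)$, all samples have the net property. In that case each branch reads $n^{\rho/4+o(1)}<K$ columns, charges $o(m)$ to each of the others, and solves its programs exactly. A branch that obtains $x$ has read all of $S$. Now apply Theorem \ref{thm:lower} with $\eta=1$.
\end{proof}

\section{The tradeoff -- theoretical and numerical values}\label{sec:sum}

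The three calculations can now be compared.

\begin{theorem}[Cost of a hint]
Assume (\ref{eq:regime}), and fix $\eta\in(0,1]$ and $\rho\in(0,1/10]$. Let $N_*$ be the infimum of the sizes of the $\rho$-searches that, with probability at least $1/2$, read $\eta k$ columns of $S$ on some branch. Here $x$ is as in (\ref{eq:flat}), with $S$ uniform. Then
\[
\Gamma(u,\eta)-42\rho-o(1)\le\frac{\log N_*}{kL}\le\Gamma(u,\eta)+o(1).
\]
Moreover, up to a factor $e^{o(kL)}$, the quantity $e^{\Gamma(u,\eta)kL}$ equals $\Pc(\eta)/\Pc(0)$ if $\eta<1-u$, and equals $1/\Pc(0)$ if $\eta\ge1-u$.
\end{theorem}
\begin{proof}
The lower bound is Theorem \ref{thm:lower}. The upper bound is Theorem \ref{thm:alg}, implemented as in Section \ref{sec:model}. The last assertion is Theorem \ref{thm:ldp}.
\end{proof}

Table \ref{tab} compares $h(u)$ with two simpler strategies. Guessing $m$ columns that contain the support takes $\binom nk/\binom mk=e^{(1-o(1))kL}$ trials. Trying all hints of size slightly above $(1-u)k$ in partial $\ell_1$ has exponent $1-u$. Near the threshold $h(u)\sim(1-u)^2/2$, so the cost is quadratic in the fraction of missing equations, whereas the cost of blind guessing is linear in it.

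\begin{table}[h]
\centering
\caption{Limiting values of $\log(\mbox{number of branches})/(kL)$}\label{tab}
\begin{tabular}{|l|c|c|c|c|}\hline
$u$ & 0.25 & 0.50 & 0.75 & 0.90\\\hline
Information set decoding & 1 & 1 & 1 & 1\\
Blind hints with partial $\ell_1$ & 0.75 & 0.50 & 0.25 & 0.10\\
Theorem \ref{thm:alg}, optimal for column searches as $\rho\to0$ & 0.4034 & 0.1534 & 0.0342 & 0.0052\\\hline
\end{tabular}
\end{table}

\section{Conclusion}

In the sparse limit, the lower tail of partial $\ell_1$ has an algorithmic meaning. The reciprocal of the $\ell_1$ success probability, an average over matrices, is to exponential order a running time that suffices on a typical matrix. For nearly flat signals no column search does better as $\rho\to0$. In this model each nat gained in the success probability of partial $\ell_1$ by a hint costs one nat of search.

Two questions remain. One is to find the exact tradeoff at a fixed ratio $k/n$, where the terms that we have absorbed into $o(kL)$ matter. The other is to determine how far the exponent can be lowered by algorithms that combine information from different branches.

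\end{document}
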